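\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[square]{natbib}
\usepackage{url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\MMS}{\mathsf{MMS}}
\newcommand{\bX}{\mathbf{X}}

\title{A Short Proof of Approximate MMS Fairness for\\ Homogeneous Agents with Matching-Induced Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
The vertices of a graph with nonnegative edge weights are to be divided among $n$ homogeneous agents, who value a bundle by the heaviest matching inside it. Chen, Li, Li and Zhang showed that $1/8$ of the maximin share (MMS) can be guaranteed to every agent in polynomial time, and used a second algorithm to reach $2/3$ for two agents. We derive both results from one short argument, which gives the ratio $n/(2n-1)$ in strongly polynomial time. The algorithm caps the edge weights, computes a maximum-weight matching, and repeatedly merges the two lightest groups of matched edges. The only external result we use is that maximum-weight matchings can be computed efficiently.
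\end{abstract}

\section{Introduction}

Some resources are productive only in pairs. When students are assigned to advisors who will organize them into teams of two, for instance, a group is worth as much as its best pairing. \citet{CLLZ22} modelled such situations by an edge-weighted graph. The vertices are the resources, and the utility of a bundle is the largest weight of a matching within it. They asked how well the \emph{maximin share} (MMS) of \citet{Budish11} can be approximated in this model.

If the agents may weight the edges differently, they showed that no positive ratio can be guaranteed. Their main result on MMS concerns homogeneous agents, who share one weight function: a $1/8$-MMS allocation can be found in polynomial time \citep[Theorem~3.2]{CLLZ22}. Their algorithm rounds the weights to powers of two. It then alternates between dividing a maximum matching and lowering the heaviest weights, until the division is balanced or all weights coincide. Lowering weights can also lower the maximin share, so the analysis has to follow the optimum through a sequence of changing instances. In this note we show that this bookkeeping is unnecessary.

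\subsection{A Summary of Results}

For any number $n$ of homogeneous agents and arbitrary nonnegative weights, we compute an $\frac{n}{2n-1}$-MMS allocation in strongly polynomial time (Theorem~\ref{thm:main}). This ratio always exceeds $1/2$ and equals $2/3$ when $n=2$. The theorem therefore contains both the $1/8$ guarantee and the two-agent guarantee \citep[Theorem~3.7]{CLLZ22}. We do not revisit the results of that paper on envy-freeness.

The proof rests on one observation. Let $\alpha=n/(2n-1)$ and cap all edge weights at a number $t$ with
\[
\MMS\le t\le 2\alpha\cdot\MMS .
\]
The lower bound ensures that the heaviest matching still weighs at least $n\cdot\MMS$. The upper bound ensures that its edges are small enough to be shared out. The interval is wide enough to contain a member of a short list of caps written down in advance, so we try them all and analyze just one.

This removes four parts of the original analysis: the rounding of weights (Lemma~3.5 there), the separate treatment of unweighted graphs (Lemma~3.3), the case analysis of how each iteration changes the maximin share (Claim~3.6), and the second algorithm for two agents. An elementary balancing step remains, in the role of their Lemma~3.4.

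\subsection{Related Works}

{\em Matching-Induced Utilities.}
The closest work is \citep{CLLZ22}, and the plan of lowering heavy weights before dividing a maximum matching is theirs. A later conference version \citep{CDLLLZ} also announces constant approximations for homogeneous agents. Its full text was not available to us, so our comparisons and statement numbers refer to the arXiv version.

{\em Truncation in Fair Division.}
Capping values near the target is a standard technique. For additive valuations, \citet{BEF22} use it to define the \emph{truncated proportional share}. They show that this share is at least the MMS and that an $n/(2n-1)$ fraction of it can be guaranteed. Our two lemmas are counterparts of these two facts, and the proof of Lemma~\ref{lem:cap} is their argument applied to matchings. For identical submodular valuations, \citet{KRGG09} reduce max-min allocation to welfare maximization, and \citet{Boehmer26} obtains a $2/5$-approximation from a truncated greedy algorithm. These theorems do not cover matching-induced utilities, which are not even subadditive: each endpoint of an edge is worthless alone. The rule of merging the two lightest groups is that of \citet{Huffman52}. Our contribution is to show that these familiar tools, with a fixed list of caps, are enough for the graphical problem.

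\section{Preliminaries}

An instance consists of a set $N=\{1,\dots,n\}$ of agents and a loopless undirected graph $G=(V,E)$ with weights $w:E\to\mathbb{R}_{\ge0}$. For $F\subseteq E$, let $V(F)$ be the set of endpoints of $F$ and write $w(F)=\sum_{e\in F}w(e)$, and likewise for other weight functions. Every agent has the utility function
\[
u(X)=\max\{w(M): M\text{ is a matching in }G[X]\},\qquad X\subseteq V.
\]
An \emph{allocation} $\bX=(X_1,\dots,X_n)$ divides $V$ into $n$ disjoint, possibly empty, bundles.

\begin{definition}[$\alpha$-MMS]
The maximin share is $\MMS=\max_{\bX}\min_{i\in N}u(X_i)$, where $\bX$ ranges over all allocations. An allocation is \emph{$\alpha$-MMS} if each of its bundles has utility at least $\alpha\cdot\MMS$.
\end{definition}

We use one classical result: a maximum-weight matching in a general graph can be found in strongly polynomial time (\citealp{Edmonds65}; see \citealp[Chapter~26]{Schrijver03}). That is, the number of arithmetic operations and comparisons is polynomial in the size of the graph, and for rational weights the bit complexity is polynomial in the input length. The algorithm of \citet{CLLZ22} calls the same subroutine.

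\section{MMS Fair Allocations for Homogeneous Agents}

\begin{theorem}\label{thm:main}
For $n$ homogeneous agents and any graph with nonnegative edge weights, an $\frac{n}{2n-1}$-MMS allocation can be computed in strongly polynomial time.
\end{theorem}

An example of \citet{CLLZ22} shows why the weights must be modified. Take two agents and a path whose three edges weigh $1,\Delta,1$, with $\Delta>2$. The two outer edges give $\MMS=1$. However, the heaviest matching is the middle edge alone, and whoever receives it leaves the other agent with utility $0$. Once the weights are capped at $1$, the outer edges become the heaviest matching.

For $t\ge0$, define the \emph{capped weights} $w_t(e)=\min\{w(e),t\}$.

\begin{lemma}\label{lem:cap}
If $t\ge\MMS$, then $G$ has a matching of $w_t$-weight at least $n\cdot\MMS$.
\end{lemma}

\begin{proof}
The $n$ bundles of an optimal allocation contain matchings $O_1,\dots,O_n$ with $w(O_i)\ge\MMS$. Capping either leaves the weight of $O_i$ unchanged or leaves it an edge of weight $t$, so $w_t(O_i)\ge\MMS$. The bundles are disjoint, and hence $O_1\cup\dots\cup O_n$ is the required matching.
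\end{proof}

Next we describe how to divide a matching among the agents.

\paragraph{Merge Partition.}
Given a matching $M$ and a cap $t$, start with $n$ empty groups and one group $\{e\}$ for each $e\in M$. While there are more than $n$ groups, replace the two groups of least $w_t$-weight by their union, breaking ties arbitrarily. Denote the final groups by $M_1,\dots,M_n$.

\begin{lemma}\label{lem:merge}
If $t\le 2s$ and $w_t(M)\ge(2n-1)s$, then $w_t(M_i)\ge s$ for all $i\in N$.
\end{lemma}

\begin{proof}
Suppose that some merge involves a group of weight at least $s$. Since the two lightest groups are merged, every group weighs at least $s$ after that merge, and this remains true to the end. Otherwise, every merge joins two groups of weight less than $s$. As single edges weigh at most $t\le2s$, no group then ever weighs more than $2s$, and so
\[
w_t(M_i)\ge(2n-1)s-(n-1)\cdot2s=s. \qedhere
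\]
\end{proof}

The merge partition does not need to know $s$. Algorithm~\ref{alg:main} runs it for each cap on a fixed list and keeps the best outcome.

\begin{algorithm}[ht]
\caption{Cap, Match and Merge}\label{alg:main}
\begin{algorithmic}[1]
\FOR{each $e\in E$ and each $k\in\{1,\dots,n|V|\}$}
\STATE Set $t=k\cdot w(e)/(2n)$.
\STATE Compute a matching $M$ of maximum $w_t$-weight and its merge partition $(M_1,\dots,M_n)$.
\ENDFOR
\STATE Among these partitions, choose one that maximizes $\min_i w(M_i)$. (If $E=\emptyset$, take all $M_i=\emptyset$.)
\STATE Give $V(M_i)$ to agent $i$, and distribute the remaining vertices arbitrarily.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:main} computes $n|V||E|$ maximum-weight matchings, each followed by at most $|V|/2$ merges, so it runs in strongly polynomial time. The chosen groups partition a matching. Hence the sets $V(M_i)$ are disjoint, and agent $i$ has utility at least $w(M_i)$. Put $s=\frac{n}{2n-1}\cdot\MMS$. It suffices to find one iteration in which $w(M_i)\ge s$ for all $i$, and we may assume $\MMS>0$.

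The number $\MMS$ is the weight of some matching. The heaviest edge $e$ of that matching satisfies $w(e)\le\MMS\le |V|\cdot w(e)/2$. Thus $k=\lceil 2n\cdot\MMS/w(e)\rceil$ lies in $\{1,\dots,n|V|\}$, and the cap of iteration $(e,k)$ satisfies
\[
\MMS\;\le\; t\;\le\;\MMS+\frac{w(e)}{2n}\;\le\;\Bigl(1+\frac1{2n-1}\Bigr)\MMS\;=\;2s .
\]
In this iteration, Lemma~\ref{lem:cap} gives $w_t(M)\ge n\cdot\MMS=(2n-1)s$. Lemma~\ref{lem:merge} then gives $w(M_i)\ge w_t(M_i)\ge s$ for every $i$.
\end{proof}

\paragraph{Tight Example.}
The ratio cannot be improved for this algorithm. Let $G$ consist of $(2n-1)2^j$ disjoint edges of weight $1$. Under every cap on the list, all edges have the same positive weight, so $M=E$. Once the empty groups are absorbed, the group sizes double in rounds until there are $2n-1$ groups of $2^j$ edges each. The last $n-1$ merges leave one of these groups untouched, so some agent has utility $2^j$. Since $\MMS=\lfloor(2n-1)2^j/n\rfloor$, the ratio tends to $n/(2n-1)$ as $j\to\infty$.

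\paragraph{Remark.}
Our list of caps is chosen so that its length does not depend on the weights, but any list that meets the interval $[\MMS,2s]$ will do. If all weights are at least $1$, as \citet{CLLZ22} assume, then a positive maximin share lies between $1$ and $w(E)$. One can then try the successive powers of $2n/(2n-1)$, starting from $1$ and stopping once $w(E)$ is reached. This takes $O(n\log(2+w(E)))$ matching computations.

\section{Conclusion and Future Directions}

For homogeneous agents, one maximum-weight matching under a suitable cap yields an $\frac{n}{2n-1}$-MMS allocation, and such a cap can be found by enumeration. The tight example limits only our algorithm. It consists of disjoint edges, and on such graphs the problem is additive and has a polynomial-time approximation scheme \citep{Woeginger97}. It would be interesting to know whether general graphs admit such a scheme as well.

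\begin{thebibliography}{99}

\bibitem[Babaioff et~al.(2022)]{BEF22}
Moshe Babaioff, Tomer Ezra, and Uriel Feige.
\newblock On best-of-both-worlds fair-share allocations.
\newblock arXiv:2102.04909, version of March 2022.

\bibitem[Boehmer(2026)]{Boehmer26}
Kimon Boehmer.
\newblock Submodular max-min allocation under identical valuations.
\newblock arXiv:2604.12417, 2026.

\bibitem[Budish(2011)]{Budish11}
Eric Budish.
\newblock The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes.
\newblock {\em Journal of Political Economy}, 119(6):1061--1103, 2011.

\bibitem[Chen et~al.(2022)]{CLLZ22}
Zheng Chen, Bo Li, Minming Li, and Guochuan Zhang.
\newblock Fair graphical resource allocation with matching-induced utilities.
\newblock arXiv:2212.01031, 2022.

\bibitem[Chen et~al.(n.d.)]{CDLLLZ}
Zheng Chen, Bin Deng, Bo Li, Minming Li, Weidong Li, and Guochuan Zhang.
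\newblock Fair and efficient graphical resource allocation with matching-induced utilities.
\newblock Conference paper. Abstract at \url{https://scholars.cityu.edu.hk/en/publications/fair-and-efficient-graphical-resource-allocation-with-matching-in/}.

\bibitem[Edmonds(1965)]{Edmonds65}
Jack Edmonds.
\newblock Maximum matching and a polyhedron with 0,1-vertices.
\newblock {\em Journal of Research of the National Bureau of Standards}, 69B:125--130, 1965.

\bibitem[Huffman(1952)]{Huffman52}
David~A. Huffman.
\newblock A method for the construction of minimum-redundancy codes.
\newblock {\em Proceedings of the IRE}, 40(9):1098--1101, 1952.

\bibitem[Krause et~al.(2009)]{KRGG09}
Andreas Krause, Ram Rajagopal, Anupam Gupta, and Carlos Guestrin.
\newblock Simultaneous placement and scheduling of sensors.
\newblock In {\em IPSN}, 2009.

\bibitem[Schrijver(2003)]{Schrijver03}
Alexander Schrijver.
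\newblock {\em Combinatorial Optimization: Polyhedra and Efficiency}.
\newblock Springer, 2003.

\bibitem[Woeginger(1997)]{Woeginger97}
Gerhard~J. Woeginger.
\newblock A polynomial-time approximation scheme for maximizing the minimum machine completion time.
\newblock {\em Operations Research Letters}, 20(4):149--154, 1997.

\end{thebibliography}

\end{document}
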